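# Failure of Norm Convergence of a Split Augmented Lagrangian Method for the Relaxed Control of Obstacle Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bergounioux's augmented Lagrangian method with Gauss-Seidel splitting for the relaxed optimal control of the obstacle problem, with the complementarity multiplier started at zero. For the Laplacian on the unit cube of dimension at most three, without control constraints, we construct a continuous source and a target in every $L^s$, $s<\infty$, for which the contact force converges weakly but not in norm. The solution is unique and the nonconvex constraint is inactive. The failure occurs from a dense open set of starting points near the solution, for any penalty $c$, any fixed number of sweeps and any multiplier step $\rho\le c/2$ ($\rho\le c$ for one sweep). Given a compact range of such parameters, the data can be chosen so that the iteration started at zero keeps almost all of its initial error in the contact force. No choice of parameters makes the iteration a local contraction.

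**Key Words:** Optimal control, obstacle problem, augmented Lagrangian, weak convergence, counterexample

## 1 Introduction

Bergounioux (Ref.1) treats the optimal control of the obstacle problem by taking the contact force $\xi$ as an unknown and relaxing complementarity to $(y,\xi)\le\alpha$. Her Algorithm A1 minimizes an augmented Lagrangian in the state, the control and the contact force in turn. She proves a local Lipschitz property of the iteration map $\Phi$ and suggests that suitable parameters make it a contraction (Ref.1, Section 4.2 and Remark 4.2). This would give linear convergence of $\xi_n$ in $L^2$. We show that $\xi_n$ need not converge in $L^2$ at all, even when the problem reduces to a convex one and has a saddle point.

Weak convergence without norm convergence is known for other methods. Following Genel and Lindenstrauss (Ref.2) and Baillon (Ref.3), examples were given by Güler (Ref.4) for the proximal point method and by Hundal (Ref.5) for alternating projections. The closest results are those of Bùi and Combettes (Ref.6) and of Bùi, Luo and Wang (Ref.7) on Douglas-Rachford splitting; see also Ref.8 for FISTA. From this literature we take the idea of turning the error slowly through an orthonormal sequence.

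In those examples a convex set, function or operator is built around the desired orbit. This motivated Borwein, Sims and Tam (Ref.9) to seek norm convergence for constraints that occur in practice. Here the operator, the two pointwise sign constraints and the form of the quadratic cost are prescribed, and only the source and the target may be chosen. We know of no earlier example of this kind for an elliptic control problem. It also differs from the divergence of three-block splitting found in Ref.10, since our states, controls and multipliers converge and the residual tends to zero.

Section 2 states the result. Section 3 reduces it to a property of the saddle point, which Section 4 applies to the algorithm. Section 5 constructs the data.

## 2 Problem Setting

Let $\Omega=(0,1)^d$ with $d\le3$, let $A=-\Delta$ with Dirichlet conditions, and let $\alpha,\nu,R>0$. We write $(\ ,\ )$ and $\|\ \|$ for the scalar product and norm of $L^2=L^2(\Omega)$, and set

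$$K=\{y\in H^2\cap H^1_0\mid y\ge0\},\qquad V_{ad}=\{\xi\in L^2\mid \xi\ge0,\ \|\xi\|\le R\}.$$

Without control constraints, the relaxed problem of Ref.1 is

$$\begin{gathered}\min\ J(y,v)=\tfrac12\|y-z_d\|^2+\tfrac\nu2\|v\|^2,\\ Ay=v+f+\xi,\quad (y,v,\xi)\in K\times L^2\times V_{ad},\quad (y,\xi)\le\alpha .\end{gathered}\tag{$\mathcal P_\alpha$}$$

Its augmented Lagrangian is

$$L_c^\alpha=J(y,v)+(q,Ay-v-f-\xi)+r[(y,\xi)-\alpha]+\tfrac c2\|Ay-v-f-\xi\|^2+\tfrac c2[(y,\xi)-\alpha]_+^2 .$$

The following method is Algorithm A1 of Ref.1 when $N=1$, and Algorithm A1' with $N$ sweeps otherwise.

**Algorithm A**

- Step 1. Choose $c,\rho,\rho_2>0$, an integer $N\ge1$ and $X_0=(v_0,\xi_0,q_0)\in L^2\times V_{ad}\times L^2$. Set $r_0=0$ and $n=1$.
- Step 2. With multipliers $q_{n-1},r_{n-1}$, minimize $L^\alpha_c$ over $y\in K$, then over $v\in L^2$, then over $\xi\in V_{ad}$, using the latest values of the other variables. This gives $y_n,v_n,\xi_n$.
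- Step 3. If $N$ divides $n$, set
$$q_n=q_{n-1}+\rho(Ay_n-v_n-f-\xi_n),\qquad r_n=r_{n-1}+\rho_2[(y_n,\xi_n)-\alpha]_+ .$$
Otherwise keep the multipliers. Set $X_n=(v_n,\xi_n,q_n)$, increase $n$ and return to Step 2.

The value of $\rho_2$ will play no role. We shall use the condition

$$\rho\le c\ \text{ if }N=1,\qquad \rho\le c/2\ \text{ if }N\ge2.\tag{$\mathcal H$}$$

Given a solution $(y^*,v^*,\xi^*)$ with multipliers $(q^*,0)$, we say that the iterates *converge only weakly* if

- $r_n=0$ for all $n$, and $y_n\to y^*$ in $H^1_0$;
- $v_n\to v^*$, $q_n\to q^*$ and $Ay_n-v_n-f-\xi_n\to0$ in $L^2$;
- $\xi_n\rightharpoonup\xi^*$ in $L^2$, and $\|\xi_n-\xi^*\|$ has a positive limit.

**Theorem 2.1** *Let $0<\delta<1$. There are $f\in C(\bar\Omega)$ and $z_d\in\bigcap_{s<\infty}L^s$ such that $(\mathcal P_\alpha)$ has a unique solution, with $(y^*,\xi^*)<\alpha$, $0<\|\xi^*\|<R$ and a Lipschitz multiplier $q^*$, and such that the following hold with $X^*=(v^*,\xi^*,q^*)$.*

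*(a) Assume $(\mathcal H)$, $c,\rho\in[\delta,1/\delta]$ and $N\le1/\delta$. From $X_0=0$ the iterates converge only weakly, and*
$$\lim_{n\to\infty}\|\xi_n-\xi^*\|\ge(1-\delta)\,\|\xi_0-\xi^*\| .$$

*(b) For all $(c,\rho,N)$ satisfying $(\mathcal H)$, the iterates converge only weakly from a dense open subset of a neighborhood of $X^*$ in $L^2\times V_{ad}\times L^2$.*

*(c) For no $c,\rho>0$ and $N\ge1$ does an estimate $\sum_n\|X_{nN}-X^*\|^2\le C\|X_0-X^*\|^2$ hold for all $X_0$ near $X^*$.*

**Remark 2.1** For $\delta\le1/10$, part (a) covers the values $c=10$, $\rho=5$, $N=5$ retained in Ref.1, Section 5.2. Part (c) shows that $\Phi$ is never a contraction near this solution, even after restriction to $r=0$ and passage to an equivalent norm.

## 3 Saddle-Point Formulation

We choose the saddle point first and deduce the data. A triple $(y^*,\xi^*,p)$ is called *admissible* if

- $y^*\in K$, $\xi^*\ge0$, and both $Ay^*$ and $\xi^*$ are continuous on $\bar\Omega$;
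- $p\ge0$ is Lipschitz and $p\,\xi^*=0$;
- there are $z_0\in\bigcap_{s<\infty}L^s$ and a finite measure $\lambda\ge0$ carried by $\{y^*=0\}$ such that

$$-(p,Aw)=\int w\,d\lambda+(z_0,w)\quad\text{for all }w\in H^2\cap H^1_0.\tag{3.1}$$

For such a triple we set

$$q^*=-p,\qquad v^*=-p/\nu,\qquad z_d=y^*+z_0,\qquad f=Ay^*-v^*-\xi^*.\tag{3.2}$$

We work with the errors $w=y-y^*$, $u=Aw$, $h=v-v^*$, $\eta=\xi-\xi^*$ and $\chi=q-q^*$. Define

$$F(u)=\tfrac12\|w\|^2+\int w\,d\lambda\ \ \text{ if }y^*+w\ge0,\qquad G(\eta)=(p,\eta)\ \ \text{ if }\xi^*+\eta\ge0,$$

with the value $+\infty$ otherwise. Both functions are convex, lower semicontinuous and nonnegative on $L^2$, and vanish at $0$. For $y\in K$ and $\xi\ge0$, (3.1) gives

$$J(y,v)+(q^*,Ay-v-f-\xi)=J(y^*,v^*)+F(u)+G(\eta)+\tfrac\nu2\|h\|^2.\tag{3.3}$$

Hence, if $(y^*,\xi^*)<\alpha$ and $\|\xi^*\|<R$, the point $(y^*,v^*,\xi^*)$ is the unique solution of $(\mathcal P_\alpha)$, with multipliers $(q^*,0)$. We put

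$$\mathcal E(u,\eta)=F(u)+G(\eta)+\|u-\eta\|^2 .$$

**Proposition 3.1** *Let $0<\varepsilon<1/4$. There are an admissible triple, functions $g_j\rightharpoonup0$ in $L^2$, and numbers $\epsilon_j>0$, $T_j\ge1/\epsilon_j$ and $1=\Lambda_1\le\Lambda_2\le\cdots\to\infty$ such that, for all $j\ge1$ and all $u,\eta\in L^2$,*

$$\big|\|g_j\|-1\big|\le\varepsilon,\qquad \|\xi^*+g_1\|+\|p\|+\sum_i\epsilon_i\le\varepsilon,\tag{3.4}$$

$$F(\Lambda_jg_j)+G(\Lambda_jg_j)\le\epsilon_j^2/T_j,\tag{3.5}$$

$$(\eta,g_{j+1}-g_j)\ge-\epsilon_j(1+\|\eta\|)-T_j\,\mathcal E(u,\eta).\tag{3.6}$$

The proof is in Section 5. By (3.5), the direction $g_j$ costs so little that $T_j/\epsilon_j$ sweeps can hardly reduce the component of the error along it. Within that time $\mathcal E$ becomes small, and (3.6) passes the component on to $g_{j+1}$.

## 4 Lagrangian Algorithms

### 4.1 Gauss-Seidel Sweeps

We first omit the constraint $\|\xi\|\le R$ and the terms containing $\alpha$. By (3.3), the augmented Lagrangian is then $J(y^*,v^*)+\Psi-\|\chi\|^2/(2c)$, where

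$$\Psi(u,h,\eta;\chi)=F(u)+G(\eta)+\tfrac\nu2\|h\|^2+\tfrac1{2c}\|\chi+c(u-h-\eta)\|^2 .$$

The $n$-th *reduced sweep* minimizes $\Psi(\cdot\,;\chi_{n-1})$ in $u$, $h$ and $\eta$ in turn. In this subsection $(\chi_n)$ is any sequence such that

$$M:=\|\eta_0\|^2+\|h_0\|^2+G(\eta_0)+\sum_{n\ge0}\|\chi_n\|^2<\infty .$$

Throughout Section 4, $C$ denotes a locally bounded function of $(c,\rho,N,\nu)$, independent of the triple. We write $Dz_n=z_n-z_{n-1}$ and $\zeta_n=h_n+\eta_n$.

The optimality conditions of a sweep give

$$a_n:=-\chi_{n-1}-c(u_n-\zeta_{n-1})\in\partial F(u_n),\qquad b_n:=\chi_{n-1}+c(u_n-\zeta_n)\in\partial G(\eta_n),$$

$$a_n+b_n=-cD\zeta_n,\qquad \nu h_n=b_n+cD\eta_n,\qquad(\nu+c)h_n=ch_{n-1}-a_n.\tag{4.1}$$

Since $F(0)=G(0)=0$, we have

$$\sigma_n:=(a_n,u_n)-F(u_n)+(b_n,\eta_n)-G(\eta_n)\ge0 .$$

**Lemma 4.1** *The reduced sweeps satisfy*

$$\sup_n\big(\|u_n\|^2+\|\eta_n\|^2\big)+\sum_{n\ge1}\big(\sigma_n+\mathcal E(u_n,\eta_n)+\|h_n\|^2\big)\le CM .$$

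*Moreover $u_n\rightharpoonup0$, $\eta_n\rightharpoonup0$, and $L:=\lim\|\zeta_n\|=\lim\|\eta_n\|$ exists.*

Proof - Insert $u_n=\zeta_n+(b_n-\chi_{n-1})/c$ in $(a_n,u_n)$ and use the first relation of (4.1). This yields

$$\begin{aligned}\sigma_n+F(u_n)+G(\eta_n)+(b_n,h_n)&+\tfrac1{2c}\big(\|b_n\|^2+\|a_n+\chi_{n-1}\|^2\big)\\&+\tfrac c2D\|\zeta_n\|^2=\tfrac1{2c}\|\chi_{n-1}\|^2.\end{aligned}\tag{4.2}$$

The second relation and the convexity of $G$ give

$$(b_n,h_n)\ge\tfrac1\nu\|b_n\|^2+\tfrac c\nu DG(\eta_n).\tag{4.3}$$

So $\frac c2\|\zeta_n\|^2+\frac c\nu G(\eta_n)$ converges and is at most $CM$. The sums of $\sigma_n$, $F(u_n)$, $G(\eta_n)$, $\|a_n\|^2$ and $\|b_n\|^2$ are also at most $CM$.

The third relation of (4.1) then bounds $\sum\|h_n\|^2$, and $u_n-\eta_n=h_n+(b_n-\chi_{n-1})/c$ bounds $\sum\|u_n-\eta_n\|^2$. Finally, $F(u_n)\to0$ implies $A^{-1}u_n\to0$, so the bounded sequences $u_n$ and $\eta_n$ tend weakly to $0$. □

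**Lemma 4.2** *For the triple of Proposition 3.1 and every $j_0\ge1$,*

$$(1+\varepsilon)L\ge(\zeta_0,g_{j_0})-\frac1{c\Lambda_{j_0}}\sum_{n\ge1}\sigma_n-C(1+M)\sum_{j\ge j_0}\epsilon_j .$$

Proof - Set $n_{j_0-1}=0$. By Lemma 4.1, among the $\lceil T_j/\epsilon_j\rceil$ indices following $n_{j-1}$ there is one, $n_j$, with

$$\mathcal E(u_{n_j},\eta_{n_j})+\|h_{n_j}\|^2\le CM\epsilon_j/T_j\le CM\epsilon_j^2 .$$

Then (3.6) gives

$$(\zeta_{n_j},g_{j+1}-g_j)\ge-C(1+M)\epsilon_j.\tag{4.4}$$

By (4.1) and the subgradient inequalities, $c(D\zeta_n,g)\ge-F(g)-G(g)-\sigma_n$ for every $g$. Taking $g=\Lambda_jg_j$ and using (3.5), we get

$$(\zeta_{n_j}-\zeta_{n_{j-1}},g_j)\ge-\frac{2\epsilon_j}c-\frac1{c\Lambda_{j_0}}\sum_{n_{j-1}<n\le n_j}\sigma_n.\tag{4.5}$$

The left sides of (4.4) and (4.5) add up to $(\zeta_{n_j},g_{j+1})-(\zeta_{n_{j-1}},g_j)$. Sum over $j$ and use $\|g_j\|\le1+\varepsilon$. □

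### 4.2 Multiplier Update

We now show that Step 3 gives $M<\infty$. The argument adapts the energy method of Fortin and Glowinski (Ref.11). For three blocks with the quadratic block placed last, see Lin, Ma and Zhang (Ref.12).

**Lemma 4.3** *Assume $(\mathcal H)$ and update $q_n$ by Step 3. Let $\Psi_0=\min_u\Psi(u,h_0,\eta_0;\chi_0)$. Then $M\le C(\|\zeta_0\|^2+\Psi_0+\|\chi_0\|^2)$ and*

$$\tfrac c2L^2+\sum_{n\ge1}\sigma_n\le\tfrac c2\|\zeta_0\|^2+\tfrac c\nu\Psi_0+\tfrac N{2\rho}\|\chi_0\|^2.\tag{4.6}$$

Proof - Let $\vartheta=\rho/c$ and let $\bar n$ be a multiple of $N$. Below, $\sum$ runs over $1\le n\le\bar n$, and $\sum'$ over the multiples of $N$ in this range. At those multiples $\chi_n=(1-\vartheta)\chi_{n-1}+\vartheta b_n$. Therefore

$$\tfrac1{2c}\sum\|\chi_{n-1}\|^2=\tfrac N{2\rho}\big(\|\chi_0\|^2-\|\chi_{\bar n}\|^2\big)+\tfrac N{2c}{\sum}'\|b_n\|^2-\tfrac{N(1-\vartheta)}{2c}{\sum}'\|b_n-\chi_{n-1}\|^2.\tag{4.7}$$

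With $\kappa=\frac12\min(1/c,1/\nu)$, we claim that

$$\tfrac c2\|\zeta_{\bar n}\|^2+\sum\big(\sigma_n+\kappa\|b_n\|^2\big)\le\tfrac c2\|\zeta_0\|^2+\tfrac c\nu\Psi_0+\tfrac N{2\rho}\|\chi_0\|^2.\tag{4.8}$$

Since $G(\eta_0)+\frac\nu2\|h_0\|^2\le\Psi_0$, the lemma follows from (4.7) and (4.8).

(i) Suppose $N=1$ or $N\nu\le2c$. Then $\frac1\nu+\frac1{2c}-\frac N{2c}\ge\kappa$. Summing (4.2) and using (4.3) and (4.7) gives (4.8).

(ii) Otherwise $N\nu>2c$ and $\vartheta\le1/2$. By (4.1),

$$(b_n,h_n)=\tfrac\nu2\|h_n\|^2+\tfrac1{2\nu}\|b_n\|^2-\tfrac{c^2}{2\nu}\|D\eta_n\|^2 .$$

With $\Psi_n=\Psi(u_n,h_n,\eta_n;\chi_{n-1})$, (4.2) therefore implies

$$\sigma_n+\Psi_n+\tfrac1{2\nu}\|b_n\|^2+\tfrac c2D\|\zeta_n\|^2\le\tfrac1{2c}\|\chi_{n-1}\|^2+\tfrac{c^2}{2\nu}\|D\eta_n\|^2.\tag{4.9}$$

Between multiplier updates $\Psi_n$ does not increase, so $\sum\Psi_n\ge\frac N{2c}\sum'\|b_n\|^2$.

Next consider $\Psi-\|\chi\|^2/(2c)$. It is at most $\Psi_0$ after the first $u$-step. No minimization increases it, each $\eta$-step lowers it by at least $\frac c2\|D\eta_n\|^2$, and each update raises it by $\frac\vartheta c\|b_n-\chi_{n-1}\|^2$. As $\Psi\ge0$, we obtain

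$$\tfrac{c^2}{2\nu}\sum\|D\eta_n\|^2\le\tfrac c\nu\Psi_0+\tfrac1{2\nu}\|\chi_{\bar n}\|^2+\tfrac\vartheta\nu{\sum}'\|b_n-\chi_{n-1}\|^2 .$$

The negative terms of (4.7) absorb the last two terms, because $\frac\vartheta\nu\le\frac1{2\nu}<\frac N{4c}$. Summing (4.9) gives (4.8). □

### 4.3 Proof of Theorem 2.1

Suppose that the reduced iterates satisfy

$$(y_n,\xi_{n-1})<\alpha,\qquad(y_n,\xi_n)<\alpha,\qquad\|\xi_n\|<R\qquad\text{for all }n.\tag{4.10}$$

Then, by induction, they are the iterates of Algorithm A and $r_n=0$. Indeed, each reduced minimizer is feasible, and the omitted penalty is nonnegative and vanishes there.

(a) Take the triple of Proposition 3.1 and run the reduced iteration from $X_0=0$. The constants below depend only on $\delta$ and $\nu$. We have $\eta_0=-\xi^*$, $h_0=p/\nu$, $\chi_0=p$ and $G(\eta_0)=0$. By (3.4) and (3.5),

$$\|\zeta_0-g_1\|\le C\varepsilon,\qquad\Psi_0\le\Psi(g_1,h_0,\eta_0;\chi_0)\le C\varepsilon .$$

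Lemma 4.3 gives $M\le C$ and $\frac1c\sum\sigma_n\le\frac12(1-L^2)+C\varepsilon$. Lemma 4.2 with $j_0=1$ then gives

$$L\ge1-\tfrac12(1-L^2)-C\varepsilon,\qquad\text{hence}\qquad(1-L)^2\le C\varepsilon .$$

Since $\big|\|\xi^*\|-1\big|\le2\varepsilon$, we can fix $\varepsilon$ so that $L\ge(1-\delta)\|\xi^*\|>0$.

Multiplying the triple and the starting point by $\tau>0$ multiplies the data (3.2) and all reduced iterates by $\tau$. By Lemma 4.1, one small $\tau$ ensures (4.10) for all parameters in (a), together with $(y^*,\xi^*)<\alpha$ and $\|\xi^*\|<R$. These scaled data are those of the theorem. The remaining convergence assertions follow from Lemma 4.1, from $M<\infty$ and from the compactness of $A^{-1}:L^2\to H^1_0$.

(b) We apply the lemmas to the iterates divided by $\tau$. By Lemma 4.3, $M\to0$ as $X_0\to X^*$. So (4.10) and $M\le1$ hold on an open neighborhood of $X^*$. There, Lemmas 4.1 and 4.2 give

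$$2L\ge(\zeta_0,g_j)-C\Big(\Lambda_j^{-1}+\sum_{i\ge j}\epsilon_i\Big)\qquad\text{for all }j.\tag{4.11}$$

The starting points for which the right side is positive for some $j$ form an open set. To see that it is dense, replace $h_0$ by $h_0+tg_j$, with $t>0$ small. Since $g_j\rightharpoonup0$, the right side of (4.11) becomes $t\|g_j\|^2+o(1)$ as $j\to\infty$.

(c) Suppose the estimate holds. Run the reduced sweeps with the multipliers $q_n$ produced by Algorithm A. The estimate implies $M\to0$ as $X_0\to X^*$. Thus (4.10) holds near $X^*$, and the two iterations coincide. The argument in (b) now gives starting points with $L>0$, contradicting $X_{nN}\to X^*$. □

## 5 Construction of the Example

We prove Proposition 3.1, first for $d=1$. The measure $\lambda$ holds the state at zero at a sequence of nodes, so a force placed between two nodes must be balanced by forces elsewhere. The error sits on narrow intervals called carriers. Two consecutive carriers are coupled as by a lever, whose fulcrum is one of several intervals called sliders. The function $p$ makes each slider much cheaper than the previous one, and this moves the error from one carrier to the next.

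### 5.1 The Data

Fix a large integer $k_0$. For $k\ge k_0-1$ set

$$Q_k=2^{k^3},\qquad\ell_k=Q_k^{-k},\qquad\omega_k=\ell_kQ_k^{-20},\qquad m_k=\ell_kQ_k^{-40}.$$

For fixed $k$ we write $Q=Q_k$ and $\ell=\ell_k$. The sign $\lesssim$ means $\le$ up to a factor $Q^{o(1)}$ as $k\to\infty$, uniformly in $k_0\le k$ and in all other indices. We have $Q_{k\pm1}=Q^{1+o(1)}$, and replacing $k$ by $k\pm1$ multiplies each of $\ell_k,\omega_k,m_k$ by $Q^{\mp4+o(1)}$. All inequalities below are for $k_0$ large enough.

**Nodes.** Let $x_{k_0}=0$, $x_{k+1}=x_k+4\ell_k$, $B_k=[x_k,x_{k+1}]$ and $x_\infty=\lim x_k$. On $B_k$ we use the coordinate $s\in[0,4]$ of the point $x_k(s)=x_k+s\ell_k$. The *nodes* are the points $x_k(i)$, $i=0,\dots,3$, other than $0$. Let $\varphi_{k,i}$ be the piecewise linear hat function of this mesh at $x_k(i)$, with $\varphi_{k_0,0}=0$.

**Marked intervals.** Put $s_{k,0}=3/4$ and, for $1\le i<k^2$,

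$$\theta_{k,i}=\frac{\pi i}{2k^2},\qquad s_{k,i}=1+\frac{m_k\sin\theta_{k,i}}{m_{k-1}\cos\theta_{k,i}+m_k\sin\theta_{k,i}} .$$

In $B_k$ we mark

- two *reservoirs* of length $\omega_k$, centered at $s=1/2$ and $s=5/2$;
- the *sliders* $(k,i)$, $0\le i<k^2$, of length $\omega_k$, centered at $s_{k,i}$;
- an auxiliary interval of length $\omega_k$, centered at $s=9/4$;
- the *carrier* $I_k$ of length $m_k^2$, centered at $s=7/2$.

There is one exception: in $B_{k_0}$, the reservoir at $s=1/2$ is replaced by a carrier $I_{k_0-1}$ of length $m_{k_0-1}^2$. The functions

$$e_k=m_k^{-1}\mathbf 1_{I_k}\quad(k\ge k_0),\qquad e_{k_0-1}=-m_{k_0-1}^{-1}\mathbf 1_{I_{k_0-1}}$$

are orthonormal.

For a marked interval $I\subset B_k$, let $I'$ and $I''$ be its concentric dilations by $1+1/Q$ and $1+2/Q$. For $i\ge1$ the numbers $s_{k,i}$ increase and lie in $(1,3/2]$. Their distances from each other and from $1$ are at least $m_k/(4k^2m_{k-1})=Q^{-4+o(1)}$. So the intervals $I''$ are disjoint and contain no node.

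**The contact force.** Let $\xi^*=1/Q_k$ on the reservoirs of $B_k$ and $\xi^*=1/m_{k_0-1}$ on $I_{k_0-1}$. Let it decrease linearly to $0$ across the corresponding sets $I'\setminus I$ and vanish elsewhere. Then $\xi^*$ is continuous and $\|\xi^*+e_{k_0-1}\|^2\le2/Q_{k_0}$.

**The state.** Let $y^*=0$ on $[x_\infty,1]$ and

$$y^*(x)=\frac{\ell_k^2\sin^2(\pi s)}{|\log(x_\infty-x)|}+\ell_{k_0}\,x\,(1-x/\ell_{k_0})_+^3\qquad\text{on }B_k .$$

The numerator is $C^2$ on $[0,x_\infty)$, and its derivative of order $r\le2$ is $O((x_\infty-x)^{2-r})$. Hence $y^*\in C^2[0,1]$. It vanishes at the nodes. If $\varrho(x)$ is the distance from $x$ to the set consisting of the nodes and $0$, then

$$y^*\ge\varrho^2/k^4\ \text{ on }[0,x_{k+2}],\qquad y^*\ge\ell_{k_0}x/8\ \text{ on }[0,\ell_{k_0}/2].\tag{5.1}$$

**The multiplier.** Let $p=0$ on $[x_\infty,1]$ and

$$p=\frac{\ell_k^5}{m_k}\,\Pi(s)\,W_k\ \text{ on }B_k,\qquad\Pi(s)=s(4-s)+2|\sin\pi s|\le6 .$$

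Here $W_k$ is smooth and equals $1$ outside the intervals $I''$. It equals a constant $w_I$ on $I'$ and lies in $[w_I,1]$ on $I''$, where

$$w_I=\frac{m_k}{m_{k-1}}2^{-k(i+1)}\ \text{ for the slider }(k,i),\qquad w_I=0\ \text{ for all other marked intervals.}$$

We may arrange $|W_k^{(r)}|=O((Q/m_k^2)^r)$ for $r=1,2$.

Clearly $p\xi^*=0$. Between the nodes of $B_k$ we have $p'=O(\ell^2Q^{121})$, which tends to $0$ as $k\to\infty$, and $p''=O(Q^{202})$. Since $|B_k|=4Q^{-k}$, the pointwise second derivative $z_0$ of $p$ belongs to every $L^s$, $s<\infty$.

The sequence $\ell_k^4/m_k$ is decreasing and summable. The jump $\lambda_x$ of $p'$ at a node $x$ satisfies

$$\lambda_x\ge10\,\ell_k^4/m_k\ \text{ if }x\le x_{k+1},\qquad\lambda_x=O(\ell_k^4/m_k)\ \text{ if }x>x_k.\tag{5.2}$$

As $p(0)=p(1)=0$, (3.1) holds for the measure $\lambda$ with masses $\lambda_x$. The triple is admissible.

**The sequences.** Number the pairs $(k,i)$, $k\ge k_0$, $1\le i<k^2$, lexicographically by $j\ge1$. With $\theta=\theta_{k,i}$, set

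$$\epsilon_j=4k^{-4},\qquad T_j=2^{ki}\ell^{-5}\le Q\ell^{-5},\qquad\Lambda_j=k-k_0+1,$$

$$\gamma_j=\cos\theta\,e_{k-1}+\sin\theta\,e_k,\qquad\dot\gamma_j=-\sin\theta\,e_{k-1}+\cos\theta\,e_k .$$

### 5.2 Proof of (3.4) and (3.5)

**Balancing the forces.** Let $\beta_k(s)$ be $\omega_k^{-1}$ times the indicator of the interval of length $\omega_k$ centered at $x_k(s)$. Set $P_{k_0}^-=e_{k_0-1}$ and

$$P_k^-=e_{k-1}+m_{k-1}\big[\beta_{k-1}(\tfrac94)-\tfrac32\beta_{k-1}(\tfrac52)-\beta_k(\tfrac12)\big]\qquad(k>k_0),$$

$$P_k^+=e_k+m_k\big[\beta_{k+1}(\tfrac34)-\tfrac32\beta_{k+1}(\tfrac12)-\beta_k(\tfrac52)\big]\qquad(k\ge k_0).$$

A unit mass centered at relative position $t$ in a mesh cell has moments $1-t$ and $t$ against the left and right hat functions. It follows that the only nonzero moments of $P_k^\mp$ are

$$(P_k^-,\varphi_{k,1})=-m_{k-1}/2,\qquad(P_k^+,\varphi_{k,2})=-m_k/2 .$$

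By the choice of $s_{k,i}$, the function

$$\hat g=\cos\theta\,P_k^-+\sin\theta\,P_k^++\tfrac12(m_{k-1}\cos\theta+m_k\sin\theta)\,\beta_k(s_{k,i})$$

is orthogonal to all hat functions. Hence $\hat w=A^{-1}\hat g$ agrees at the nodes with a multiple of $x$. This multiple is zero, because $\hat w$ is affine to the right of $x_{k+1}(1)$ and vanishes at $1$.

Thus $\hat w$ vanishes at all nodes and outside $Z=[x_{k-1}(2),x_{k+1}(1)]$, where the left endpoint is read as $0$ if $k=k_0$. Also $|\hat w'|\le\|\hat g\|_{L^1}\le10m_{k-1}$. By (5.1),

$$y^*+\Lambda_j\hat w\ge\varrho^2/k^4-10k\,m_{k-1}\varrho\ge-25k^6m_{k-1}^2\ge-\ell^2Q^{-71}\quad\text{on }Z.\tag{5.3}$$

If $k=k_0$, then $\Lambda_j=1$ and (5.1) gives $y^*+\hat w\ge0$ on $[0,\ell/2]$. In that case we remove this interval from $Z$.

**Restoring the sign of the state.** Consider the tent function of height $\ell^2Q^{-65}$ with peak at $x_k(5/2)$ and feet at $x_{k-1}(1/2)$ and $x_{k+1}(5/2)$. If $k\le k_0+1$, put the left foot at $0$ instead. Its image under $A$ consists of at most three point masses, each of size at most $m_k$, at centers of reservoirs. Spread each mass uniformly over its reservoir and call the result $\check g$.

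The function $\check w=A^{-1}\check g$ equals the tent outside these reservoirs. It is convex and above the tent at the feet, and concave and below it at the peak. Therefore

$$0\le\check w\le\ell^2Q^{-65},\qquad\check w\ge\frac{\ell_{k+1}}{2\ell}\,\ell^2Q^{-65}\ge\ell^2Q^{-70}\ \text{ on }Z .$$

We define $g_j=\hat g+\check g$. By (5.3), $y^*+\Lambda_jA^{-1}g_j\ge0$ everywhere.

**The sign of the force.** The difference $g_j-\gamma_j$ is negative only on reservoirs of $B_{k-1},B_k,B_{k+1}$, and

$$\|g_j-\gamma_j\|_{L^\infty}\lesssim m_{k-1}/\omega_{k+1}\lesssim Q^{-12}.\tag{5.4}$$

On those reservoirs $\xi^*\ge1/Q_{k+1}$. The function $\gamma_j$ has a negative part only if $k=k_0$, and then $\Lambda_j=1$ and $\xi^*\ge|e_{k_0-1}|$. Hence $\xi^*+\Lambda_jg_j\ge0$.

**The cost.** By the preceding bounds and (5.2),

$$\|\hat w+\check w\|^2\lesssim m_{k-1}^2\ell_{k-1}^3\lesssim\ell^5Q^{-60},\qquad\int(\hat w+\check w)\,d\lambda\lesssim\frac{\ell_{k-1}^4}{m_{k-1}}\,\ell^2Q^{-65}\lesssim\ell^5Q^{-13}.$$

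Only the sliders $(k,i)$ and $(k+1,0)$ contribute to $(p,g_j)$. Their masses are at most $m_{k-1}$ and $m_k$, so

$$(p,g_j)\le6\cdot2^{-k}/T_j+6\ell_{k+1}^5 .$$

Altogether,

$$T_j\big[F(\Lambda_jg_j)+G(\Lambda_jg_j)\big]\le Q^{-11}+6k2^{-k}\le\epsilon_j^2,$$

which is (3.5). By (5.4), $g_j\rightharpoonup0$. As $k_0\to\infty$, the quantities $\sup_j\|g_j-\gamma_j\|$, $\|\xi^*+\gamma_1\|$, $\|p\|$ and $\sum_j\epsilon_j\le\sum_{k\ge k_0}4k^{-2}$ tend to $0$. This gives (3.4).

### 5.3 Proof of (3.6)

We may assume $\mathcal E(u,\eta)<\infty$. With $\iota=4\omega_k/(m_k\ell)=4Q^{-20}/m_k$, define

$$\psi_0=\frac{2\sin\theta}{m_{k-1}}(\varphi_{k,1}-\varphi_{k,0})+\frac{2\cos\theta}{m_k}(\varphi_{k,3}-\varphi_{k,2}),\qquad\psi=\psi_0-\iota\sum_{r=0}^3\varphi_{k,r}.$$

The function $\psi_0$ equals $\dot\gamma_j$ at the centers of $I_{k-1}$ and $I_k$. It vanishes at the centers of the reservoirs of $B_k$ and of the slider $(k,i)$. Moreover $|\psi_0'|\le4/(m_k\ell)$ and $|\psi'|\le5/(m_k\ell)$. Let $Y=I_{k-1}''\cup I_k''$.

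(i) *Lower bound for $(\eta,\psi)$.* At each node, $w=A^{-1}u$ is nonnegative. By (5.2), the jump of $\psi'$ there is at most $T_j\lambda_x$ in absolute value. Integration by parts gives $(u,\psi)\ge-T_jF(u)$. Since $\|\psi\|^2/T_j\le9\ell^5/m_k^2\le1/Q$, Young's inequality yields

$$(\eta,\psi)\ge-T_j\big[F(u)+\|u-\eta\|^2\big]-1/Q.\tag{5.5}$$

(ii) *Outside $Y$ we have $\psi\le T_jp$.* There are five cases.

- Outside $B_k$, $\psi\le0$.
- In $B_k$ outside the intervals $I''$, we have $\psi\le2\min(s,1,4-s)/m_k\le\Pi/m_k\le T_jp$.
- On $I''$ for a slider $(k,i')$ with $i'<i$, we have $\Pi\ge2$, so $\psi\le2/m_{k-1}\le T_jp$.
- On $I''$ for a slider $(k,i')$ with $i'>i$, or for the auxiliary interval, $\psi\le\psi_0\le0$.
- On $I''$ for the slider $(k,i)$ or a reservoir of $B_k$, we have $|\psi_0|\le\iota$, so $-2\iota\le\psi\le0$.

Write $\eta=(\xi^*+\eta)-\xi^*$, where $\xi^*+\eta\ge0$. Outside $Y$, the product $\psi\xi^*$ vanishes except on the sets $I'$ of the reservoirs of $B_k$. Therefore

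$$\int_{\Omega\setminus Y}\psi\eta\le T_jG(\eta)+8\iota\omega_k/Q=T_jG(\eta)+32/Q.\tag{5.6}$$

(iii) *On $Y$, $\psi$ is close to $\dot\gamma_j$.* On each component of $Y$, $\psi$ differs from the central value of $\psi_0$ by at most $\iota+4m_{k-1}^2/(m_k\ell)$. The margins $I''\setminus I$ have relative length at most $2/Q_{k-1}$. Hence

$$\|\psi-\dot\gamma_j\|_{L^2(Y)}\lesssim\iota\,m_{k-1}+\frac{m_{k-1}^3}{m_k\ell}+Q^{-1/2}\lesssim Q^{-1/2}.\tag{5.7}$$

Since $\dot\gamma_j$ vanishes outside $Y$, (5.5)–(5.7) give

$$(\eta,\dot\gamma_j)\ge-Q^{-1/3}(1+\|\eta\|)-T_j\mathcal E(u,\eta).\tag{5.8}$$

Up to a remainder of norm at most $3k^{-4}$, Taylor's formula gives

$$\gamma_{j+1}-\gamma_j=\begin{cases}\dfrac\pi{2k^2}\,\dot\gamma_j&\text{if }i<k^2-1,\\[2mm]\dfrac\pi{2k^2}\,\dot\gamma_j+\dfrac\pi{2(k+1)^2}\,e_{k+1}&\text{if }i=k^2-1.\end{cases}$$

We have $(\eta,e_{k+1})\ge0$, because $\xi^*=0$ on $I_{k+1}$. So (3.6) follows from (5.4) and (5.8). This proves Proposition 3.1 for $d=1$.

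### 5.4 Dimensions Two and Three

Write the points of $\Omega$ as $(x,x')$ with $x\in(0,1)$, and set

$$a=\pi\sqrt{d-1},\qquad\phi=\cosh(ax),\qquad t=a^{-1}\tanh(ax),\qquad\Sigma=\prod_{r=1}^{d-1}\sqrt2\sin(\pi x'_r).$$

The construction above is supported in $[0,x_\infty]$, so it works unchanged in the variable $t\in(0,a^{-1}\tanh a)$. Define

$$Vw=\phi\,w(t)\,\Sigma,\qquad Uu=\phi^{-3}u(t)\,\Sigma .$$

These maps preserve signs. Since $dt=\phi^{-2}dx$, direct computation gives

$$-\Delta Vw=U(-w''),\qquad(Vw,Uu)=\int wu\,dt,\qquad(Uu,U\eta)=\int\phi^{-4}u\eta\,dt .$$

Thus $(Vy^*,U\xi^*,Vp)$ is admissible. Its functions $F$, $G$ and $\mathcal E$, composed with $U$, are within constant factors of the original ones.

We use the sequence $Ug_j$. On the supports of $g_j$ and $g_{j+1}$, the weight $\phi^{-4}$ differs by $O(\ell_{k-1})$ from its value at $t=x_\infty$, and this value tends to $1$ as $k_0\to\infty$. After multiplying $T_j$ and $\epsilon_j$ by constants independent of $k_0$, we therefore obtain (3.4), (3.5), and (3.6) for $u,\eta$ in the range of $U$.

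The orthogonal projection onto this range preserves nonnegativity, commutes with $A$ and fixes the triple. It does not increase $\mathcal E$ and leaves the left side of (3.6) unchanged. So (3.6) holds for all $u,\eta$, and Proposition 3.1 is proved. □

## 6 Conclusions

Uniqueness of the solution, a Lipschitz multiplier and inactivity of the nonconvex constraint do not ensure norm convergence of the split method. In our example the cost converges and the residual tends to zero, so stopping tests based on them do not detect the remaining error in the contact force. A more accurate multiplier does not remove the obstruction: Lemmas 4.1 and 4.2 apply to any square-summable multiplier error, including $q_n\equiv q^*$.

The construction has limits. The data depend on $\alpha$, since the solution is not complementary, and we do not obtain a bounded target. We have not treated $r_0>0$ or Algorithms A2 and A2' of Ref.1. Whether bounded or smooth data restore norm convergence remains open.
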